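\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\DQ}{\mathrm{DQ}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\wF}{\widehat F}
\newcommand{\wG}{\widehat G}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax estimation of diversification quotients}
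\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location invariance protects the empirical diversification quotient (DQ) from an instability that affects the diversification ratio. We ask whether some choice of risk measures makes DQ estimable uniformly over all loss distributions, and with what accuracy. At a fixed level and with at least four assets, this is impossible unless the risk measure at that level is the mean. It can become possible when DQ is averaged over levels. We characterize the classes of risk measures whose averaged DQs are uniformly robust to contamination; for distortion risk measures, the same condition characterizes uniform estimability. Value at Risk (VaR) qualifies, and no coherent class does. With $n$ assets and $N$ observations, none of these classes beats the rate $\sqrt{\log n/N}$, and we find the exact constants for VaR and for trimmed Expected Shortfall. For VaR the empirical estimator is asymptotically minimax. For trimmed Expected Shortfall its worst-case error is twice the minimum, which is attained by narrowing the trimming window. We also find the best constant over all stable classes of risk measures.
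\end{abstract}

\section{Introduction}

A diversification index compares the risk of a portfolio with the risks of its components. The diversification ratio (DR, see \citet{T07}) compares amounts of capital, whereas the diversification quotient (DQ) of \citet{HLW25} compares risk levels. The axioms behind DQ leave the user free to choose a class of monotone, translation invariant and positively homogeneous risk measures. The usual choices are Value at Risk (VaR) and Expected Shortfall (ES); see \citet{HLW23}.

The statistical theory of DQ was developed by \citet{HLZ25}. For a fixed number of assets and a fixed distribution satisfying density and moment conditions, they prove that the empirical DQs based on VaR and ES are asymptotically normal. They also observe that a shift in location can make the asymptotic variance of DR arbitrarily large but has no effect on DQ, and they conclude that DQ is the more robust index. Location, however, is only one of the ways in which a distribution can vary. This suggests the question of the present paper: \emph{is there a class of risk measures whose DQ can be estimated accurately whatever the distribution, and which class is best in this respect?}

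For a single loss, related questions have classical answers. The mean cannot be estimated uniformly (\citet{BS56}), and coherence conflicts with qualitative robustness (\citet{CDS10}; see \citet{KSZ14} for a refined notion). These results do not settle the matter for DQ. It is a bounded functional, it is unchanged when the risk measures are mixed with the mean, and it depends on $n$ marginal risk values whose estimation errors may be arbitrarily dependent. Minimax rates for averages of quantile functions were studied by \citet{BGKL18}, under Wasserstein loss and with independently drawn marginal laws. We are not aware of earlier minimax results for DQ.

We first show that, apart from the case of the mean, DQ at a fixed level is never uniformly estimable (Theorem \ref{thm:1}). For ES, no estimator has a smaller worst-case error than the constant $1/2$. We therefore average DQ over a range of levels, which may be arbitrarily short. The averages are uniformly continuous in total variation exactly when the class, after subtraction of a multiple of the mean, is \emph{stable}: a small change of distribution can be offset by a small change of level. For distortion classes this is also equivalent to uniform estimability (Theorem \ref{thm:2}).

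We then let the portfolio grow. Each of these classes has minimax error at least of order $\min\{1,\sqrt{\log n/N}\}$, and for stable classes there is an explicit universal constant (Theorem \ref{thm:3}). Theorem \ref{thm:4} gives the exact asymptotic minimax error for VaR and for averages of VaR over a window. The empirical estimator is optimal for VaR. An arbitrarily thin window essentially halves the minimax error, but the empirical estimator misses this gain, and we give a simple estimator that achieves it. It follows that the universal constant is sharp (Proposition \ref{prop:best}).

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} treats a fixed level and Section \ref{sec:4} treats averages. Sections \ref{sec:5} and \ref{sec:6} contain the results on large portfolios, Section \ref{sec:7} returns to DR, and Section \ref{sec:8} concludes. The proofs are in Appendix \ref{app}.

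\section{Definitions and preliminary facts}\label{sec:2}

Random variables are bounded, represent losses, and are defined on an atomless probability space. For a portfolio $\bX=(X_1,\dots,X_n)$ we put $S=\sum_{i=1}^nX_i$, and we denote the laws of $\bX$, $X_i$ and $S$ by $F$, $F_i$ and $G$. Their empirical versions, based on $N$ i.i.d.~copies of $\bX$, are $\wF$, $\wF_i$ and $\wG$. Law-invariant functionals are applied to random variables and to laws interchangeably. The total variation and Kolmogorov distances between laws are $\TV$ and $\dK$. For $\alpha\in(0,1)$,
$$
\VaR_\alpha(X)=\inf\{x:\p(X>x)\le\alpha\},\qquad \ES_\alpha(X)=\frac1\alpha\int_0^\alpha\VaR_u(X)\dd u .
$$
The following assumption is in force throughout.

\begin{assumption}\label{ass:1}
The class $\rho=(\rho_\alpha)_{\alpha\in(0,1)}$ consists of law-invariant, monotone and positively homogeneous maps $L^\infty\to\R$ with $\rho_\alpha(X+c)=\rho_\alpha(X)+c$ for $c\in\R$. For $\alpha<\beta$ we have $\rho_\alpha\ge\rho_\beta$ and $\rho_\alpha\ne\rho_\beta$.
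\end{assumption}

We call $\rho$ a \emph{distortion class} if $\rho_\alpha(X)=\int_\R\big(h_\alpha(\p(X>x))-\id_{\{x<0\}}\big)\dd x$ for increasing functions $h_\alpha$ with $h_\alpha(0)=0$ and $h_\alpha(1)=1$. Both VaR and ES are of this form.

\begin{definition}[\citet{HLW25}]
The DQ at level $\alpha$ is $\DQ^\rho_\alpha(\bX)=L_\bX(\alpha)/\alpha$, where
\begin{equation}\label{eq:L}
L_\bX(\alpha)=\inf\Big\{\beta\in(0,1):\rho_\beta(S)\le\sum_{i=1}^n\rho_\alpha(X_i)\Big\},\qquad\inf\varnothing=1 .
\end{equation}
\end{definition}

The function $L_\bX$ is increasing, and we extend it by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. It is unchanged if zero components are appended to $\bX$, which we do without comment. It is also unchanged if $\rho$ is replaced in \eqref{eq:L} by $\rho-\lambda\E=(\rho_\alpha-\lambda\E)_{\alpha\in(0,1)}$. Finally, given $\alpha<\beta$, Assumption \ref{ass:1} provides $Z$ with $\rho_\alpha(Z)>\rho_\beta(Z)$, and then
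\begin{equation}\label{eq:Z}
\alpha\le L_{(Z,0)}(\gamma)\le\gamma\qquad\text{for all }\gamma\in[\beta,1).
\end{equation}

\begin{definition}
A \emph{weight} is a continuous probability density $w$ with compact support in $(0,1)$. With $v(\alpha)=w(\alpha)/\alpha$, the \emph{averaged DQ} is
$$
\DQ^\rho_w(\bX)=\int_0^1w(\alpha)\DQ^\rho_\alpha(\bX)\dd\alpha=\int_0^1v(\alpha)L_\bX(\alpha)\dd\alpha .
$$
\end{definition}

The averaged DQ is non-negative, location invariant and scale invariant. For an index $D$, the minimax risk and the worst-case risk of the empirical estimator are
$$
R_{n,N}(D)=\inf_T\sup_F\E_F|T-D(F)|,\qquad \widehat R_{n,N}(D)=\sup_F\E_F|D(\wF)-D(F)| .
$$
Here $T$ ranges over all estimators and $F$ over all laws on $\R^n$ with bounded support. By location and scale invariance, our lower bounds for DQ also hold for laws on $[0,1]^n$.

\section{Estimation of DQ at a fixed level}\label{sec:3}

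If $\rho_\alpha=\E$, then $\DQ^\rho_\alpha(\bX)$ depends on $S$ alone and ignores the composition of the portfolio. In all other cases the worst-case error does not vanish.

\begin{theorem}\label{thm:1}
Let $\alpha\in(0,1)$ and $N\ge1$.
\begin{itemize}
\item[(i)] If $n\ge4$ and $\rho_\alpha\ne\E$, then $R_{n,N}(\DQ^\rho_\alpha)\ge\frac12\min\{1,1/\alpha-1\}$.
\item[(ii)] If $n\ge2$, then $R_{n,N}(\DQ^\ES_\alpha)=R_{n,N}(\DQ^\ES_w)=1/2$ for every weight $w$.
\end{itemize}
\end{theorem}

The cause is a large position that cancels within the portfolio. Such a position leaves $S$ unchanged, while a small change in its probability can move the sum of the marginal risks across the whole range of $S$. Thus the limit theorems of \citet{HLZ25}, which concern a fixed distribution, have no uniform version, and changing the risk measures does not help.

\section{Uniform consistency for averaged DQ}\label{sec:4}

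For VaR, a small change in probability only moves the jumps of the curve $L_\bX$ a little, so averaging over levels should help. The next definition isolates this feature.

\begin{definition}
A family $\psi=(\psi_\alpha)_{\alpha\in(0,1)}$ of law-invariant functionals is \emph{stable} if for each $\eta>0$ there is $\epsilon>0$ such that
\begin{equation}\label{eq:stable}
\psi_\beta(Y)\le\psi_\alpha(X)\quad\text{whenever }\beta\ge\alpha+\eta\text{ and }\TV(X,Y)\le\epsilon .
\end{equation}
\end{definition}

The VaR class is stable with $\epsilon=\eta$. The class $(\VaR+\E)/2$ is not stable, although it has the same DQ. The theorem below shows that a multiple of the mean is the only unstable part that DQ can cancel.

\begin{theorem}\label{thm:2}
Fix $n\ge2$ and consider the following statements.
\begin{itemize}
\item[(a)] $\widehat R_{n,N}(\DQ^\rho_w)\to0$ as $N\to\infty$, for every weight $w$.
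\item[(b)] $R_{n,N}(\DQ^\rho_w)\to0$ as $N\to\infty$, for every weight $w$.
\item[(c)] $\DQ^\rho_w$ is uniformly continuous with respect to $\TV$, for every weight $w$.
\item[(d)] $\rho-\lambda\E$ is stable for some $\lambda\ge0$.
\end{itemize}
Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d). If (d) holds and either $\lambda=0$ or $\rho$ is a distortion class, then (a) holds, even when $n$ grows with $\log n=o(N)$. In particular, the four statements are equivalent for distortion classes.
\end{theorem}

\begin{proposition}\label{prop:coh}
No class of coherent (that is, subadditive) risk measures satisfies any of (a)--(d).
\end{proposition}

Coherence is the property behind the portfolio convexity of DQ (\citet[Theorem 2]{HLW25}). Proposition \ref{prop:coh} is a counterpart for DQ of the conflict found by \citet{CDS10}.

\section{Lower bounds for large portfolios}\label{sec:5}

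From now on we write
$$
r=\sqrt{\frac{\log n}{N}},\qquad s(p)=\sqrt{2p(1-p)} .
$$
Limits in this section and the next are taken along any sequence of pairs $(n,N)$ with $n\to\infty$ and $r\to0$. Thus $n$ may grow arbitrarily slowly, or almost exponentially in $N$.

\begin{theorem}\label{thm:3}
Let $w$ be a weight.
\begin{itemize}
\item[(i)] If $\rho-\lambda\E$ is stable for some $\lambda\ge0$, there are $c>0$ and $n_0$ such that
$$R_{n,N}(\DQ^\rho_w)\ge c\min\{1,r\}\qquad\text{for all }n\ge n_0\text{ and }N\ge1 .$$
\item[(ii)] If $\rho$ is stable, then
$$\liminf\frac{R_{n,N}(\DQ^\rho_w)}{r}\ge\frac{\|v\|_1}{\pi\sqrt2}.$$
\end{itemize}
\end{theorem}

By Theorem \ref{thm:2}, part (i) covers every class whose averaged DQs are uniformly estimable. The margins enter \eqref{eq:L} only through a sum, yet no such class avoids the factor $\sqrt{\log n}$. In particular, the condition $\log n=o(N)$ in Theorem \ref{thm:2} is necessary.

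\section{Exact minimax risk for VaR and trimmed ES}\label{sec:6}

Let $\nu$ be an atomless probability measure on $[0,1]$ that is \emph{doubling}: for some constant $C_\nu$,
$$\nu([t-2x,t+2x])\le C_\nu\,\nu([t-x,t+x])\qquad\text{for all }t\in[0,1],\ x>0 .$$
Such a measure has support $[0,1]$, and Beta laws are examples. For $0<a\le b<1$, put
$$
\rho^{[a,b]}(X)=\int_0^1\VaR_{(1-t)a+tb}(X)\,\nu(\mathrm dt).
$$
This is $\VaR_a$ if $a=b$. If $a<b$ and $\nu$ is uniform, it is the trimmed ES, or Range VaR, of \citet{CDS10}.

\begin{assumption}\label{ass:2}
We have $\rho_\alpha=\rho^{[a(\alpha),b(\alpha)]}$, where $a,b:(0,1)\to(0,1)$ are continuously differentiable with $a',b'\ge c_0>0$. Either $a=b$ everywhere or $a<b$ everywhere.
\end{assumption}

These classes satisfy Assumption \ref{ass:1}. They are stable, because $\dK(X,Y)\le d$ implies $\VaR_{u+d}(Y)\le\VaR_u(X)$ and hence
\begin{equation}\label{eq:shift}
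\rho_{\alpha+d/c_0}(Y)\le\rho_\alpha(X)\qquad\text{if }\alpha+d/c_0<1 .
\end{equation}
Define
$$
\kappa(\alpha)=\max\left\{\frac{s(a(\alpha))}{a'(\alpha)},\frac{s(b(\alpha))}{b'(\alpha)}\right\},\qquad K=\max_{\alpha}v(\alpha)\kappa(\alpha).
$$
When $a<b$, we modify the empirical estimator by narrowing the window used for the margins. Let $\widetilde a=a+s(a)r/2$ and $\widetilde b=b-s(b)r/2$. For small $r$ we have $\widetilde a<\widetilde b$ on the support of $w$, and we set
\begin{equation}\label{eq:new}
\widetilde{\DQ}{}^\rho_w=\int v(\alpha)\inf\Big\{\beta\in(0,1):\rho_\beta(\wG)\le\sum_{i=1}^n\rho^{[\widetilde a(\alpha),\widetilde b(\alpha)]}(\wF_i)\Big\}\dd\alpha .
\end{equation}
This estimator has no tuning parameter.

\begin{theorem}\label{thm:4}
Let Assumption \ref{ass:2} hold and let $w$ be a weight.
\begin{itemize}
\item[(i)] The empirical estimator satisfies $\widehat R_{n,N}(\DQ^\rho_w)=(K+o(1))\,r$.
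\item[(ii)] If $a=b$, then $R_{n,N}(\DQ^\rho_w)=(K+o(1))\,r$.
\item[(iii)] If $a<b$, then $R_{n,N}(\DQ^\rho_w)=(K/2+o(1))\,r$, and \eqref{eq:new} attains this risk.
\end{itemize}
\end{theorem}

For example, the empirical estimator is asymptotically minimax for VaR, with
$$
R_{n,N}(\DQ^\VaR_w)\sim\max_\alpha\left\{w(\alpha)\sqrt{\frac{2(1-\alpha)}{\alpha}}\right\}\sqrt{\frac{\log n}{N}} .
$$
For the trimmed ES with window $[\theta\alpha,\alpha]$, where $0<\theta<1$, we obtain
$$
R_{n,N}(\DQ^\rho_w)\sim\frac12\max_\alpha\left\{w(\alpha)\sqrt{\frac{2(1-\theta\alpha)}{\theta\alpha}}\right\}\sqrt{\frac{\log n}{N}} .
$$
As $\theta\downarrow0$ the class tends to ES and the constant diverges. As $\theta\uparrow1$ the class tends to VaR, but the constant tends to \emph{half} of the VaR constant.

\begin{remark}
The factor two has a simple explanation. The largest error among $n$ estimated probabilities close to $p$ can be about $s(p)r$. For VaR, a single asset placed on the wrong side of the level can decide the value of DQ, in either direction. For a window, rare large errors in the interior are offset by the other assets. At each end they matter in one direction only, namely when they carry an asset into the window. Moving that end inwards by $s(p)r/2$ balances the two directions.
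\end{remark}

The theorem also identifies the best constant available to any stable class.

\begin{proposition}\label{prop:best}
For every weight $w$,
$$
\inf_{\rho\ \mathrm{stable}}\ \liminf\frac{R_{n,N}(\DQ^\rho_w)}{r}=\frac{\|v\|_1}{\pi\sqrt2}.
$$
The infimum is approached by trimmed ES classes. For every class $(\VaR_{a(\alpha)})$ satisfying Assumption \ref{ass:2}, the limit is at least twice this value.
\end{proposition}

\section{Comparison with DR}\label{sec:7}

Recall that $\DR^{\VaR_\alpha}(\bX)=\VaR_\alpha(S)/\sum_i\VaR_\alpha(X_i)$. Averaging over levels does not make this index estimable, even for positive losses.

\begin{proposition}\label{prop:DR}
For every weight $w$ and every $N$, the minimax risk for $\int w(\alpha)\DR^{\VaR_\alpha}\dd\alpha$ over the laws with compact support in $(0,\infty)^2$ is infinite.
\end{proposition}

The advantage of DQ over DR pointed out by \citet{HLZ25} therefore has a distribution-free form for VaR, once the level is averaged.

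\section{Conclusion}\label{sec:8}

Uniform estimation of DQ fails at a single level, and it succeeds for averages over levels when the class of risk measures is stable. For VaR and trimmed ES, the exact worst-case error in large portfolios is an explicit multiple of $\sqrt{\log n/N}$, and only for VaR is the empirical estimator optimal.

Several questions remain. We have not determined which classes satisfy (b) in Theorem \ref{thm:2} when $\lambda>0$ and $\rho$ is not a distortion class. Our least favourable portfolios contain exact hedges, so the risk may be smaller under restrictions on the dependence between assets. Exact constants for serially dependent data, and for windows with atoms at their ends, are also open.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of the main results}\label{app}

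We use three standard tools. The first is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form of \citet{M90}: $\p(\dK(\wG,G)>x)\le2e^{-2Nx^2}$ for any law $G$ on $\R$.

The second is the Chernoff bound. If $\widehat p$ is the mean of $N$ independent Bernoulli($p$) variables, then $\p(\widehat p\ge q)$ for $q>p$, and $\p(\widehat p\le q)$ for $q<p$, are at most $e^{-N\mathrm{kl}(q,p)}$. The Bernoulli relative entropy satisfies $\mathrm{kl}(q,p)\ge2(q-p)^2$, and $\mathrm{kl}(q,p)\sim(q-p)^2/s(p)^2$ as $q-p\to0$, uniformly for $p$ in compact subsets of $(0,1)$.

The third is Le Cam's bound. For $j=0,1$, let $P_j$ be a finite mixture of laws $F^{\otimes N}$, each with $D(F)=d_j$. Integrating $|T-d_0|+|T-d_1|\ge|d_1-d_0|$ against $\min\{P_0,P_1\}$ gives
\begin{equation}\label{eq:LC}
R_{n,N}(D)\ge\tfrac12|d_1-d_0|\,(1-\TV(P_0,P_1)).
\end{equation}
Recall also that $\TV(F^{\otimes N},F'^{\otimes N})\le N\TV(F,F')$. By law invariance, we may introduce independent auxiliary variables freely. A Bernoulli($p$) variable is denoted by $B_p$.

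\subsection{Proofs in Section \ref{sec:3}}

\begin{lemma}\label{lem:linear}
Let $\phi=\rho_\alpha$ and $\epsilon\in(0,1]$. Suppose that $\phi(U+V)=\phi(U)+\phi(V)$ whenever $U$ and $V$ vanish outside a common event of probability at most $\epsilon$. Then there is $\lambda\ge0$ such that $\phi(U)=\lambda\E[U]$ whenever $\p(U\ne0)\le\epsilon$.
\end{lemma}

\begin{proof}
The function $p\mapsto\phi(B_p)$ is additive and increasing on $[0,\epsilon]$, so it equals $\lambda p$ there. Additivity gives $\phi(-U)=-\phi(U)$, and with homogeneity the claim follows for simple $U$. It extends to all $U$ because $\phi$ is $1$-Lipschitz in the supremum norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) Put $\phi=\rho_\alpha$. If $\phi(U)+\phi(V)+\phi(-U-V)=0$ for all $U,V$, then $\phi$ is odd and additive, so $\phi=\E$ by Lemma \ref{lem:linear} and $\phi(1)=1$. Hence there is $\mathbf Y=(Y_1,Y_2,Y_3)$ with $\sum_iY_i=0$ and $\sum_i\phi(Y_i)\ne0$.

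Let $W$ be uniform on $[0,1]$ and independent of $\mathbf Y$, and put $f(t)=\sum_i\phi(Y_i\id_{\{W<t\}})$. Since $f(0)=0\ne f(1)$, there are arbitrarily close points $t,t'$ at which $f$ has different signs in $\{-1,0,1\}$. Given $\eta\in(0,1)$, use \eqref{eq:Z} to choose $Z$ with $\DQ^\rho_\alpha(Z,0)\in[1-\eta,1]$. The portfolio
$$\bX^t=(M\mathbf Y\id_{\{W<t\}},Z)$$
has sum $Z$, and its marginal risks add up to $Mf(t)+\phi(Z)$. For large $M$, its DQ equals $0$ if $f(t)>0$, lies in $[1-\eta,1]$ if $f(t)=0$, and equals $1/\alpha$ if $f(t)<0$. The same holds at $t'$. Thus the two DQs differ by at least $\min\{1-\eta,1/\alpha-1\}$, while $\TV(\bX^t,\bX^{t'})\le|t-t'|$. Apply \eqref{eq:LC}, and let $|t-t'|$ and $\eta$ tend to $0$.

(ii) Let $Z$ be uniform on $[0,1]$, so that $(Z,0)$ has DQ equal to $1$ at all levels. For $p\in(0,1)$, the quantity $\ES_\gamma(B_p)+\ES_\gamma(-B_p)$ is positive and decreasing in $\gamma$. Hence, for large $M$, the portfolio $(Z-MB_p,MB_p)$ has DQ equal to $0$ on any given compact set of levels. The two portfolios are within $p$ in total variation, so \eqref{eq:LC} gives the lower bound as $p\downarrow0$. Subadditivity gives $\DQ^\ES_\gamma\in[0,1]$, so the estimator $1/2$ attains it.
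\end{proof}

\subsection{Proofs in Section \ref{sec:4}}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Clearly (a) implies (b). By \eqref{eq:LC}, $|D(F)-D(F')|\le4R_{n,N}(D)$ whenever $\TV(F,F')\le1/(2N)$. Hence (b) implies (c).

\emph{(c) implies (d).} Taking a weight supported in a given interval, we obtain from (c):
\begin{itemize}
\item[($*$)] For $0<\alpha<\beta<1$ and $\delta>0$, there is $\epsilon>0$ such that no two portfolios with $\TV(\bX,\bX')\le\epsilon$ satisfy $L_\bX\ge L_{\bX'}+\delta$ throughout $[\alpha,\beta]$.
\end{itemize}

We first find $\lambda$. Fix $\eta\in(0,1/2)$, and let $U,V$ vanish outside a common event of probability at most $\epsilon$, where $\epsilon$ is small and depends only on $\eta$. Since $L_{(0,0)}=0$ on $(0,1)$ and $L_{(U,V)}$ is increasing, ($*$) on $[1-\eta,1-\eta/2]$ gives $L_{(U,V)}(1-\eta)<\eta$. Therefore
$$\rho_\eta(U+V)\le\rho_{1-\eta}(U)+\rho_{1-\eta}(V).$$
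Put $\phi=\rho_{1/2}$. Taking $V=0$ shows that $\rho_\gamma(U)=\phi(U)$ for all $\gamma\in[\eta,1-\eta]$. The display then reads $\phi(U+V)\le\phi(U)+\phi(V)$.

By \eqref{eq:Z}, choose $Z$ with $L_{(Z,0)}\ge\eta/2$ on $[\eta,1-\eta]$. If $\phi(U)+\phi(-U)>0$, then $L_{(Z+MU,-MU)}=0$ on this interval for large $M$, contradicting ($*$). Together with subadditivity, this gives $\phi(-U)=-\phi(U)$, and hence $\phi(U+V)=\phi(U)+\phi(V)$. Lemma \ref{lem:linear} now provides $\lambda$, which equals $\phi(B_p)/p$ for small $p$ and so does not depend on $\eta$. Put $\psi=\rho-\lambda\E$. We have shown that, on each compact set of levels, $\psi_\gamma(U)=0$ whenever $\p(U\ne0)$ is small enough.

Now fix $\alpha<\beta$, and suppose that $\TV(X,Y)\le\epsilon$ and $\psi_\beta(Y)>\psi_\alpha(X)$. Couple the variables so that $\p(X\ne Y)\le\epsilon$. For small $\epsilon$, we have $\psi_\gamma(\pm(X-Y))=0$ for all $\gamma\in[\alpha,\beta]$. For these $\gamma$ we also have $\psi_\gamma(Y)>\psi_\alpha(X)$ and $\psi_\gamma(X)<\psi_\beta(Y)$. Computing \eqref{eq:L} with $\psi$ gives
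$$L_{(Y,X-Y)}(\gamma)\le\alpha,\qquad L_{(X,Y-X)}(\gamma)\ge\beta .$$
The two portfolios agree on $\{X=Y\}$. This contradicts ($*$) once $\epsilon$ is below a threshold depending only on $\alpha$ and $\beta$. Applying this to consecutive points of a finite grid of mesh less than $\eta/2$ yields \eqref{eq:stable}.

\emph{(d) implies (c).} Let $\psi=\rho-\lambda\E$ and let $\eta,\epsilon$ be as in \eqref{eq:stable}. Suppose that the margins and the sum of $\bX'$ are within $\epsilon$ of those of $\bX$. If $L_\bX(\gamma+\eta)<\beta<1-\eta$, then
$$\psi_{\beta+\eta}(S')\le\psi_\beta(S)\le\sum_i\psi_{\gamma+\eta}(X_i)\le\sum_i\psi_\gamma(X_i').$$
Hence $L_{\bX'}(\gamma)\le L_\bX(\gamma+\eta)+\eta$, an inequality that is trivial if no such $\beta$ exists. Integrating and using symmetry, we get
\begin{equation}\label{eq:mod}
|\DQ^\rho_w(\bX)-\DQ^\rho_w(\bX')|\le2\|v\|_\infty\eta .
\end{equation}

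\emph{(d) implies (a) in the two stated cases.} We claim that \eqref{eq:stable} holds with $\dK$ in place of $\TV$. Let $\dK(X,Y)\le\epsilon<1$ and $\beta\ge\alpha+\eta$.

For a distortion class, put $k_\alpha(p)=h_\alpha(p)-\lambda p=\psi_\alpha(B_p)$. Stability gives $k_\beta(q)\le k_\alpha(p)$ for $|p-q|\le\epsilon$, so
$$\psi_\beta(Y)-\psi_\alpha(X)=\int_\R\big(k_\beta(\p(Y>x))-k_\alpha(\p(X>x))\big)\dd x\le0 .$$
If $\lambda=0$, take $Y=\VaR_W(Y)$ with $W$ uniform. Let $X'=\VaR_{W-\epsilon}(X)$ on $\{W>\epsilon\}$ and $X'=\|Y\|_\infty$ elsewhere. Then $Y\le X'$ and $\TV(X,X')\le\epsilon$, so $\rho_\beta(Y)\le\rho_\beta(X')\le\rho_\alpha(X)$.

This proves the claim. Thus \eqref{eq:mod} holds with Kolmogorov distances, and DKW gives
$$\widehat R_{n,N}(\DQ^\rho_w)\le2\|v\|_\infty\eta+2\|v\|_1(n+1)e^{-2N\epsilon^2}.$$
Since $\eta$ is arbitrary, the risk tends to $0$ when $\log n=o(N)$.
\end{proof}

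Suppose that $\psi=\rho-\lambda\E$ is stable and that $J\subset(0,1)$ is a compact interval. Comparing $U$ with $0$ in \eqref{eq:stable}, in both orders, we find an integer $m_0\ge3$ such that
\begin{equation}\label{eq:small}
\psi_\gamma(U)=0\qquad\text{whenever }\gamma\in J\text{ and }\p(U\ne0)\le2/m_0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:coh}]
Each of (a)--(d) implies (d), and hence \eqref{eq:small}. Split any $X$ along $m_0$ events of equal probability. Subadditivity gives $\psi_\gamma(X)\le0$ for $\gamma\in J$, and also $\psi_\gamma(X)+\psi_\gamma(-X)\ge0$. Thus $\rho_\gamma=\lambda\E$ for all $\gamma\in J$, contrary to Assumption \ref{ass:1}.
\end{proof}

\subsection{Proofs in Section \ref{sec:5}}

From now on $J=[\alpha_0,\alpha_1]$ is the convex hull of the support of $w$, and $m_0$ is as in \eqref{eq:small}. We use $m_0$ assets to prescribe the total loss at no cost in marginal risk. The device of splitting a loss into pieces that VaR does not register comes from the literature on regulatory arbitrage; see \citet{W16}.

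Given $Y_1,\dots,Y_m$ and $Z$, let $H=Z-\sum_iY_i$, and let $\xi$ be an independent uniform variable on $\{1,\dots,m_0\}$. The portfolio
$$\bX=(Y_1,\dots,Y_m,H\id_{\{\xi=1\}},\dots,H\id_{\{\xi=m_0\}})$$
has sum $Z$, and by \eqref{eq:small},
\begin{equation}\label{eq:free}
L_\bX(\gamma)=\inf\Big\{\beta:\psi_\beta(Z)\le\sum_{i=1}^m\psi_\gamma(Y_i)\Big\},\qquad\gamma\in J .
\end{equation}
In particular, suppose that $\lambda=0$, that the $Y_i$ are independent Bernoulli($p_i$) variables, and that $Z$ is a constant $z$. Writing $h_\gamma(p)=\rho_\gamma(B_p)$, we have
\begin{equation}\label{eq:bern}
L_\bX(\gamma)=\id\Big\{\sum_{i=1}^mh_\gamma(p_i)<z\Big\},\qquad\gamma\in J .
\end{equation}

The next lemma is an instance of the truncated second moment method of sparse detection; see \citet{IS03}.

\begin{lemma}\label{lem:needle}
Let $Q_0$ be the law of an $N\times m$ array of independent Bernoulli($p$) variables. Let $Q_1$ be its law when one uniformly chosen column has parameter $q$ instead.
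\begin{itemize}
\item[(i)] If $N(q-p)^2\le p(1-p)\log(m+1)$, then $\TV(Q_0,Q_1)\le1/2$.
\item[(ii)] Let $n\to\infty$, $r\to0$ and $m\ge n/3$, and let $p$ stay in a compact subset of $(0,1)$. If $\limsup|q-p|/(s(p)r)<1$, then $\TV(Q_0,Q_1)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the likelihood ratio of $q$ against $p$ in column $j$. Under $Q_0$ these are i.i.d.~with mean $1$, and $2\TV(Q_0,Q_1)=\E_0|m^{-1}\sum_j\Lambda_j-1|$. In case (i),
$$\E_0[\Lambda_1^2]=\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)^N\le m+1,$$
and the Cauchy--Schwarz inequality applies. In case (ii), there is $\delta>0$ such that eventually, under parameter $q$, the variable $\log\Lambda_1$ has mean $N\mathrm{kl}(q,p)\le(1-2\delta)\log n$ and variance $O(\log n)$. By Chebyshev's inequality, $\p_q(\Lambda_1>n^{1-\delta})\to0$. Splitting each $\Lambda_j$ according to whether it exceeds $n^{1-\delta}$ gives
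\[
2\TV(Q_0,Q_1)\le\sqrt{n^{1-\delta}/m}+2\p_q(\Lambda_1>n^{1-\delta})\to0 .\qedhere
\]
\end{proof}

In each application below, the sample is a fixed function of the array and of independent variables whose law is the same under both hypotheses. The lemma therefore bounds the distance in \eqref{eq:LC}.

\begin{proof}[Proof of Theorem \ref{thm:3}]
(i) Let $J^\circ=(\alpha_0,\alpha_1)$. By Assumption \ref{ass:1} there is $V$ with $\psi_\gamma(V)\ne0$ for some $\gamma\in J^\circ$. With $B_p$ independent of $V$, put
$$k_\gamma(p)=\psi_\gamma(VB_p),\qquad A^\pm(p)=\{\gamma\in J^\circ:\pm k_\gamma(p)>0\}.$$
As $k_\gamma(p)$ decreases in $\gamma$, a non-empty set $A^\pm(p)$ is an interval adjacent to an end of $J$, so $v$ has positive integral over it. For $\eta,\epsilon$ as in \eqref{eq:stable},
\begin{equation}\label{eq:k}
k_{\gamma+\eta}(q)\le k_\gamma(p)\qquad\text{if }|p-q|\le\epsilon .
\end{equation}
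Let $p_*=\inf\{p:A^+(p)\cup A^-(p)\ne\varnothing\}$. Then $p_*>0$ by \eqref{eq:small}, and $p_*<1$ by \eqref{eq:k} and the choice of $V$.

Choose $\gamma_0$ and $\eta$ with $\gamma_0\pm\eta\in J^\circ$, and then $0<p_0<p_*<p_1<1$ with $p_1-p_0\le\epsilon$. Since $k_\gamma(p_0)=0$ on $J^\circ$, \eqref{eq:k} gives $k_{\gamma_0}=0$ on $[p_0,p_1]$. Consequently $k_\gamma(p)k_\gamma(q)\ge0$ for all $\gamma$ and all $p,q\in[p_0,p_1]$.

Let $m=n-m_0-1$. Apply \eqref{eq:free} to the $m+1$ assets $MVB^1,\dots,MVB^m,Z$ with total $Z$, where the Bernoulli variables $B^i$ follow $Q_0$ or $Q_1$ and are independent of $(V,Z)$. The marginal values of $\psi_\gamma$ add up to
$$\psi_\gamma(Z)+Mmk_\gamma(p)\qquad\text{or}\qquad\psi_\gamma(Z)+M\big((m-1)k_\gamma(p)+k_\gamma(q)\big),$$
respectively. We distinguish two cases.

Suppose that $A^-(p)\ne\varnothing$ for some $p\in[p_0,p_1]$. Take $Z=0$, $M=1$ and $\Phi(p)=\int_{A^-(p)}v$. The averaged DQ is $\Phi(p)$ under $Q_0$ and at least $\Phi(q)$ under $Q_1$.

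Otherwise, use \eqref{eq:Z} to take $Z$ with $\ell=L_{(Z,0)}\ge\alpha_0/2$ on $J$, and put $\Phi(p)=\int_{A^+(p)}v\ell$. As $M\to\infty$, the averaged DQ tends to $\int v\ell-\Phi(p)$ under $Q_0$, and to a limit not exceeding $\int v\ell-\Phi(q)$ under $Q_1$.

In both cases, \eqref{eq:LC} and Lemma \ref{lem:needle}(i) provide $c_1>0$ and $n_0$ such that
$$R_{n,N}(\DQ^\rho_w)\ge\tfrac14(\Phi(q)-\Phi(p))\qquad\text{for }n\ge n_0,\quad p,q\in[p_0,p_1],\quad|q-p|\le c_1r .$$
Moreover, $\Phi(p_0)=0$ and $\Phi(p')>0$ for some $p'\in[p_0,p_1]$. Go from $p_0$ to $p'$ in at most $1+1/(c_1r)$ such steps. On one of them $\Phi$ increases by at least $\Phi(p')/(1+1/(c_1r))$, which proves (i).

(ii) Use \eqref{eq:bern} with $m=n-m_0$, and put $\Phi(p)=\int v(\gamma)\id\{h_\gamma(p)>0\}\dd\gamma$. Each $h_\gamma$ is non-negative and increasing. For $p<q$, as $z\downarrow0$, the averaged DQ therefore tends to $\|v\|_1-\Phi(p)$ under $Q_0$ and to $\|v\|_1-\Phi(q)$ under $Q_1$. Hence
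\begin{equation}\label{eq:gap}
R_{n,N}(\DQ^\rho_w)\ge\tfrac12(\Phi(q)-\Phi(p))(1-\TV(Q_0,Q_1)).
\end{equation}
By \eqref{eq:small} and translation invariance, $\Phi(1/m_0)=0$ and $\Phi(1-1/m_0)=\|v\|_1$.

Fix $\eta\in(0,1)$. Divide $[1/m_0,1-1/m_0]$ into at most $1+\pi/(\sqrt2(1-\eta)r)$ intervals, on each of which $\arcsin\sqrt p$ increases by at most $(1-\eta)r/\sqrt2$. Each such interval $[p,q]$ has $q-p\le(1-\eta+o(1))s(p)r$, so Lemma \ref{lem:needle}(ii) applies. One of them satisfies
$$\Phi(q)-\Phi(p)\ge(1-\eta+o(1))\frac{\sqrt2\,\|v\|_1}{\pi}\,r .$$
Insert this in \eqref{eq:gap} and let $\eta\downarrow0$.
\end{proof}

\subsection{Proofs in Section \ref{sec:6}}

The following comparison is the main step. It needs the full allowance $s(\cdot)r$ at only one end of the window, whatever the dependence between the assets.

\begin{lemma}\label{lem:compare}
Fix $\eta>0$. Let $n\to\infty$ and $r\to0$, and let the windows $[a_1,b_1]$ and $[a_2,b_2]$ converge to $[a,b]\subset(0,1)$. Consider the inequalities
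\begin{align}
\sum_i\rho^{[a_2,b_2]}(\wF_i)&\le\sum_i\rho^{[a_1,b_1]}(F_i),\label{eq:up}\\
\sum_i\rho^{[a_2,b_2]}(F_i)&\le\sum_i\rho^{[a_1,b_1]}(\wF_i).\label{eq:down}
\end{align}
With probability tending to one, uniformly in $F$:
\begin{itemize}
\item[(i)] \eqref{eq:up} holds if $a<b$, $a_2-a_1\ge(1+\eta)s(a)r$ and $b_2-b_1\ge\eta r$;
\item[(ii)] \eqref{eq:down} holds if $a<b$, $b_2-b_1\ge(1+\eta)s(b)r$ and $a_2-a_1\ge\eta r$;
\item[(iii)] both hold if $a_1=b_1$, $a_2=b_2$ and $a_2-a_1\ge(1+\eta)s(a)r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $\eta\le s(a)$. Put $\delta=\eta s(a)/2$ and
$$h_j(y)=\nu\{t:(1-t)a_j+tb_j<y\},\qquad y\in\R,\quad j=1,2 .$$
Both ends of the window move by at least $2\delta r$, so $h_2(y)\le h_1(y-2\delta r)$. For a pair $(i,x)$, write $u=1-F_i(x)$ and $\widehat u=1-\wF_i(x)$. We must show that
\begin{equation}\label{eq:goal}
\sum_i\int_\R\big(h_2(\widehat u)-h_1(u)\big)\dd x\le0 .
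\end{equation}

Let $p=a_1+\delta r$. Consider the event that, for all $(i,x)$,
$$\widehat u\le u+r,\qquad\text{and}\qquad\widehat u\le a_2\ \text{ if }u\le p .$$
By DKW, the first condition fails with probability at most $2/n$. The second need only be checked at $x=\VaR_p(X_i)$. Since $a_2-p\ge(1+\eta/2)s(a)r$, the Chernoff bound shows that it fails with probability at most $n^{1-(1+\eta/2)^2+o(1)}$. We may therefore work on this event.

The integrand in \eqref{eq:goal} is non-positive if $u\le p$, since then $h_2(\widehat u)=0$. It is also non-positive if $u\ge b_1$, since then $h_1(u)=1$. For $p<u<b_1$, put $g(u)=h_1(u)-h_1(u-\delta r)$, and set $g=0$ elsewhere. For such $u$, the interval $[u-\delta r,u]$ lies in $[a_1,b_1]$. After a number of doublings that depends only on $\delta$, it covers $[u,u+r]$. Hence
$$h_1(u+r)-h_1(u)\le Cg(u),$$
where $C$ depends only on $\delta$ and $C_\nu$. The integrand is thus at most $Cg(u)$, and it is at most $-g(u)$ if $\widehat u\le u+\delta r$.

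It follows that the left side of \eqref{eq:goal} is at most $(C+1)\Gamma'-\Gamma$, where
$$\Gamma=\sum_i\int g(u)\dd x,\qquad\Gamma'=\sum_i\int g(u)\id_{\{\widehat u>u+\delta r\}}\dd x .$$
The number $\Gamma$ is finite and non-random, and $\E[\Gamma']\le n^{-2\delta^2}\Gamma$ by the Chernoff bound. If $\Gamma=0$, then $\Gamma'=0$. Otherwise Markov's inequality gives $\p((C+1)\Gamma'>\Gamma)\le(C+1)n^{-2\delta^2}\to0$.

(ii) Apply (i) to $-\bX$, the reflection of $\nu$, and the windows $[1-b_2,1-a_2]$ and $[1-b_1,1-a_1]$. This gives \eqref{eq:down}, since $\nu$ is atomless and $\VaR_u(-X)=-\VaR_{1-u}(X)$ for all but countably many $u$.

(iii) If $\VaR_{a_2}(\wF_i)>\VaR_{a_1}(F_i)$, then the event $\{X_i>\VaR_{a_1}(F_i)\}$, of probability at most $a_1$, has empirical frequency above $a_2$. If $\VaR_{a_1}(\wF_i)<\VaR_{a_2}(F_i)$, then the event $\{X_i\ge\VaR_{a_2}(F_i)\}$, of probability at least $a_2$, has empirical frequency at most $a_1$. Each case has probability at most $n^{-(1+\eta)^2+o(1)}$, and we sum over $i$.
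\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
\emph{Upper bounds.} Let $\tau=0$ for the empirical estimator and $\tau=1/2$ for \eqref{eq:new}. With $a,b$ evaluated at $\alpha\in J$, put
$$\widehat C(\alpha)=\sum_i\rho^{[a+\tau s(a)r,\ b-\tau s(b)r]}(\wF_i),\qquad T(\alpha)=\inf\{\beta:\rho_\beta(\wG)\le\widehat C(\alpha)\}.$$
The estimator is $\int vT$. Write $L=L_\bX$, $\Delta_0=\dK(\wG,G)$ and $\Delta=\max_i\dK(\wF_i,F_i)$. By \eqref{eq:shift}, the two inequalities
\begin{equation}\label{eq:sand}
\sum_i\rho_{\alpha+e}(F_i)\le\widehat C(\alpha)\le\sum_i\rho_{\alpha-e}(F_i)
\end{equation}
imply, respectively,
\begin{equation}\label{eq:bracket}
T(\alpha)\le L(\alpha+e)+\Delta_0/c_0,\qquad T(\alpha)\ge L(\alpha-e)-\Delta_0/c_0 .
\end{equation}
The quantile inequality preceding \eqref{eq:shift} shows that \eqref{eq:bracket} always holds with $e=(\Delta+r)/c_0$. Here an inequality in \eqref{eq:bracket} is trivial if its level leaves $(0,1)$.

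Fix $\eta>0$ and let $e(\alpha)=(1-\tau+\eta)\kappa(\alpha)r$. Let $A_\alpha$ be the event that \eqref{eq:sand} fails with $e=e(\alpha)$. We claim that
\begin{equation}\label{eq:bad}
\sup_F\sup_{\alpha\in J}\p(A_\alpha)\to0 .
\end{equation}
By compactness, it suffices to consider convergent sequences of levels. For the right inequality in \eqref{eq:sand}, the gaps between the ends of the two windows are
\begin{align*}
a(\alpha)+\tau s(a)r-a(\alpha-e)&\ge(1+\eta)s(a)r+o(r),\\
b(\alpha)-\tau s(b)r-b(\alpha-e)&\ge(1-2\tau+\eta)s(b)r+o(r).
\end{align*}
For the left inequality, the roles of $a$ and $b$ are exchanged. Lemma \ref{lem:compare}, with a smaller $\eta$, proves \eqref{eq:bad}.

Combining the two versions of \eqref{eq:bracket}, we obtain
\begin{align*}
T(\alpha)-L(\alpha)\le{}&\big[L(\alpha+e(\alpha))-L(\alpha)\big]+\Delta_0/c_0\\
&+\id_{A_\alpha}\big[L(\alpha+2r/c_0)-L(\alpha)\big]+\id_{\{\Delta>r\}}\big[L(\alpha+2\Delta/c_0)-L(\alpha)\big].
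\end{align*}
Integrate against $v$, noting that $\int(L(\alpha+x)-L(\alpha))\dd\alpha\le x$ for $x\ge0$. By DKW, $\E[\Delta_0]=O(N^{-1/2})=o(r)$ and
$$\E[\Delta\id_{\{\Delta>r\}}]\le\frac{2r}{n}+\int_r^\infty2ne^{-2Nx^2}\dd x\le\frac{2r}{n}+\frac{r}{2n\log n}=o(r).$$
In view of \eqref{eq:bad}, the last three terms thus contribute a non-negative variable with mean $o(r)$, uniformly in $F$. Since the Stieltjes measure of $L$ has mass one, Fubini's theorem bounds the contribution of the first term by
$$\sup_y\int_Jv(\alpha)\id\{\alpha\le y\le\alpha+e(\alpha)\}\dd\alpha\le(1-\tau+\eta)Kr+o(r),$$
where we used the uniform continuity of $v$ and $\kappa$ on $J$. The same bounds hold for $L-T$. The leading term is non-random, so
$$\sup_F\E_F\Big|\int v\,(T-L)\Big|\le(1-\tau+\eta)Kr+o(r).$$
Letting $\eta\downarrow0$ gives all three upper bounds.

For the lower bounds, let $\bar\alpha$ maximize $v\kappa$, fix $\eta\in(0,1/2)$, and use the portfolios in \eqref{eq:bern}.

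\emph{Lower bound when $a=b$.} Here $h_\gamma(p)=\id\{p>a(\gamma)\}$. Let $m=2k-1$ be the largest odd number not exceeding $n-m_0$, and let $z=k$. Put $p=a(\bar\alpha)$ and $p_\pm=p\pm(1-\eta)s(p)r$. Under $P_\pm$, let $(p_1,\dots,p_m)$ be a uniformly random permutation of $k$ copies of $p_\pm$ and $k-1$ copies of $p_\mp$. By \eqref{eq:bern}, $L(\gamma)=\id\{a(\gamma)\ge p_\pm\}$ under $P_\pm$. The averaged DQs therefore differ by
$$\int v(\gamma)\id\{p_-\le a(\gamma)<p_+\}\dd\gamma=2(1-\eta+o(1))Kr .$$
Let $P_\circ$ correspond to a random permutation of $k-1$ copies of $p_-$, $k-1$ copies of $p_+$ and one copy of $p$. Apply Lemma \ref{lem:needle}(ii) to the $k$ columns with parameter $p_\pm$, then append the other columns and permute. This gives $\TV(P_\pm,P_\circ)\to0$, and hence $\TV(P_-,P_+)\to0$. Now \eqref{eq:LC} proves (ii), and also (i) in this case.

\emph{Lower bound when $a<b$.} Here $h_\gamma(p)>0$ exactly when $p>a(\gamma)$, and $h_\gamma(p)<1$ exactly when $p<b(\gamma)$. Let $m=n-m_0$.

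If $\kappa(\bar\alpha)$ is attained at the end $a$, take $p=a(\bar\alpha)$ and $q=p+(1-\eta)s(p)r$, and let $z\downarrow0$. Then \eqref{eq:bern} tends to $\id\{\max_ip_i\le a(\gamma)\}$. If it is attained at the end $b$, take $p=b(\bar\alpha)$, $q=p-(1-\eta)s(p)r$ and $z=m$. Then \eqref{eq:bern} equals $\id\{\min_ip_i<b(\gamma)\}$. In either case, the averaged DQs under $Q_0$ and $Q_1$ differ by $(1-\eta+o(1))Kr$. Lemma \ref{lem:needle}(ii) and \eqref{eq:LC} prove (iii).

It remains to bound the risk of the empirical estimator from below. Under $Q_1$, with probability tending to one, some column mean $\widehat p_i$ is within $\eta s(p)r$ of $q$, because $Nr^2\to\infty$. Since $\TV(Q_0,Q_1)\to0$, the same is true under $Q_0$. Also with probability tending to one, every value of $\xi$ has empirical frequency at most $2/m_0$. Then \eqref{eq:small} shows that \eqref{eq:bern} holds for $\wF$, with $\widehat p_i$ in place of $p_i$.

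On these events, the error of the empirical estimator under $Q_0$ is at least $(1-2\eta+o(1))Kr$. For the end $a$, this holds in the limit $z\downarrow0$, which passes through the expectation by bounded convergence for fixed $n$ and $N$. Letting $\eta\downarrow0$ completes the proof of (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:best}]
Theorem \ref{thm:3}(ii) gives the lower bound. For small $\eta>0$, let
$$\vartheta(\alpha)=\eta+\Big(\frac\pi2-3\eta\Big)\frac{\int_0^\alpha(v(\gamma)+\eta)\dd\gamma}{\|v\|_1+\eta},\qquad a=\sin^2\vartheta,\qquad b=\sin^2(\vartheta+\eta),$$
and let $\nu$ be uniform. Assumption \ref{ass:2} holds, and $\kappa=1/(\sqrt2\,\vartheta')$. Therefore
$$\frac K2\le\frac{\|v\|_1+\eta}{\sqrt2\,(\pi-6\eta)},$$
and Theorem \ref{thm:4}(iii) gives the matching upper bound as $\eta\downarrow0$. If instead $a=b$, then $v\le Ka'/s(a)$, so $\|v\|_1\le K\int_0^1\mathrm dp/s(p)=K\pi/\sqrt2$. The last claim follows from Theorem \ref{thm:4}(ii).
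\end{proof}

\subsection{Proof in Section \ref{sec:7}}

\begin{proof}[Proof of Proposition \ref{prop:DR}]
Choose $p<1/2$ with $\int_p^{2p}w>0$, and let $A,A'$ be disjoint events of probability $p$. For $\alpha\in[p,2p)$, the portfolio $(\id_A+\eta,\id_{A'}+\eta)$ has DR equal to $1+1/(2\eta)$, so its averaged DR diverges as $\eta\downarrow0$. The portfolio $(\eta,\eta)$ has DR equal to $1$. The distance between the two sample laws is $1-(1-2p)^N<1$ for every $\eta$, and \eqref{eq:LC} gives the claim.
\end{proof}

\end{document}
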